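# The Deepest Point of a High-Dimensional Symmetric Log-Concave Sample Is Asymptotically Its Mean

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Draw $n$ points from any centrosymmetric log-concave distribution on $\mathbf R^d$, and let $d\to\infty$ with $n/d\to\infty$. We prove that Tukey's halfspace median differs from the sample mean by $o_P(\sqrt{d/n})$ in Mahalanobis norm. The two estimators therefore have asymptotically the same risk throughout this class, although in one dimension their relative efficiency depends strongly on the distribution. The median stays this close to the mean of the good data when $o(\sqrt{nd})$ arbitrary outliers are introduced. The maximum depth is $n/2-(c_*+o_P(1))\sqrt{nd}$, with one explicit constant $c_*\approx0.89$ for the whole class.

No rotational symmetry or independence of coordinates is assumed. The proof divides the projections of a log-concave distribution into subexponentially many classes and attaches a spherical spin glass to each. It then shows that the class of normal projections has the largest ground state energy.

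**AMS Subject Classification.** Primary 62H12. Secondary 62F35, 52A23, 60G15.

**Key Words and Phrases.** Halfspace depth. Multivariate median. Efficiency. Projection pursuit. Log-concavity. Spherical spin glass.

## 1. Introduction

For a dataset $X=\{X_1,\dots,X_n\}$ in $\mathbf R^d$, Tukey (1975) defined

$$depth(x;X)=\min_{|u|=1}\#\{i:u^TX_i\ge u^Tx\}.$$

Write $k^*(X)$ for the largest depth, and $T_*(X)$ for the barycenter of the convex set on which it is attained. Donoho and Gasko (1987, 1992) put $T_*$ forward as the multivariate median. It is affine equivariant, and under central symmetry its breakdown point tends to $1/3$, however large the dimension. They also asked of competing robust methods whether these are good estimators in the traditional senses. This paper answers that question for $T_*$ itself, in high dimensions, at symmetric log-concave distributions.

In one dimension the answer depends on the distribution. Relative to the mean $\bar X$, the median has efficiency $1/3$ at the uniform, $2/\pi$ at the normal, and $2$ at the Laplace. For fixed $d\ge2$, the limit law of $T_*$ is that of the solution of a random minimax problem (Nolan, 1999; Bai and He, 1999; Massé, 2002), and efficiencies have been studied by simulation (Zuo, 2003). When $d$ may grow, Chen, Gao and Ren (2018) showed that the error has the optimal order $\sqrt{d/n}$ at elliptical distributions. Minsker and Shen (2024) extended such bounds to Euclidean loss. These bounds do not identify the constant. Minsker and Yao (2026) obtain equivalence with the mean in fixed dimension for a modified estimator, the deepest point of subsample averages.

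We show that for the unmodified estimator the dependence on the distribution disappears in high dimensions. If $d\to\infty$ and $n/d\to\infty$, then at every centrosymmetric log-concave distribution

$$T_*=\bar X+\text{a term negligible in comparison with the error of }\bar X. \tag{1.1}$$

The class includes the normal distributions, products of Laplace or logistic laws, and the uniform distribution on any symmetric convex body. On a cube, the median recovers all the efficiency it had lost to the mean. With Laplace coordinates, it loses all the advantage it had.

Most projections of a log-concave distribution are nearly normal (Diaconis and Freedman, 1984; Klartag, 2007), but this does not imply (1.1). Depth is decided by the worst projection. The fraction of projections that are far from normal can be as large as $e^{-Cd}$, and the search for the worst projection reaches sets that small. We must therefore describe all projections, and then show that the non-normal ones cannot lower the depth to first order.

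Two tools come from spin glass theory. One is the ground state formula of Chen and Sen (2017) and Jagannath and Tobasco (2017). The other is the existence of many nearly orthogonal near-optimal states (Chatterjee, 2009), which we use as Subag (2018) does, to obtain concentration strong enough for a union bound. The description of projections in Section 3 and the comparison in Lemma 4.3 are what remove the need for rotational symmetry.

### Contents of Paper

Section 2 states the results about depth and $T_*$. Section 3 describes the projections of a log-concave distribution. Section 4 compares them. Section 5 discusses the hypotheses. Proofs are collected in Section 6.

## 2. Depth near the mean

Throughout, $d\to\infty$ and $n/d\to\infty$, at any rate. For each $d$, $P$ is a log-concave distribution on $\mathbf R^d$, centrosymmetric about $\theta$, with nonsingular covariance $\Sigma$, and $X$ is a sample from $P$. No relation is assumed between the distributions in different dimensions, so all limits are uniform over the class. Put $|x|_\Sigma=(x^T\Sigma^{-1}x)^{1/2}$.

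**Theorem 2.1.** *There are absolute constants $c_*,c_0>0$ with the following properties.*

(a) *Both $depth(\bar X;X)$ and $k^*(X)$ equal $n/2-(c_*+o_P(1))\sqrt{nd}$.*

(b) *Fix $h\in(0,1]$. With probability tending to one, every $x$ with $|x-\bar X|_\Sigma\ge h\sqrt{d/n}$ satisfies*

$$depth(x;X)\le n/2-(c_*+c_0h^2)\sqrt{nd}.$$

The constant $c_*$ is given in Lemma 4.2. The theorem says that the innermost depth contours are centered at the sample mean.

**Proposition 2.2.** *We have $E|T_*-\bar X|_\Sigma^2=o(d/n)$, and hence*

$$E|T_*-\theta|_\Sigma^2=(1+o(1))\,d/n .$$

*Suppose also that some nonsingular affine image of $P$ is invariant under permutations and sign changes of the coordinates. Then for any nonzero vectors $a=a_d$,*

$$\sqrt n\,a^T(T_*-\theta)/\sqrt{a^T\Sigma a}\ \Rightarrow\ N(0,1).$$

Since $n$ may grow arbitrarily fast, the classical fixed-dimension efficiency relative to the mean also tends to one as $d\to\infty$.

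One outlier can carry $\bar X$ anywhere. The median continues to track the mean of the good data.

**Proposition 2.3.** *Let $Y$ be obtained from $X$ by adding, deleting or replacing $m=o(\sqrt{nd})$ points, in a way that may depend on $X$. Then $|T_*(Y)-\bar X|_\Sigma=o_P(\sqrt{d/n})$.*

Some restriction on $P$ is needed for (1.1). The next result covers heavy-tailed families such as the multivariate $t$.

**Proposition 2.4.** *Let $R_i>0$ be i.i.d. and independent of $X$, with a fixed law for which $\kappa=ER_1^{-1}<\infty$. Put $Y_i=\theta+R_i(X_i-\theta)$. Then*

$$|T_*(Y)-\theta-\kappa^{-1}(\bar X-\theta)|_\Sigma=o_P(\sqrt{d/n}).$$

Thus $T_*$ acts as though the scale factors were known and had been divided out. Since $\kappa^{-2}\le ER_1^2$, its error is then, to first order, no larger than that of $\bar Y$.

## 3. Projections of a log-concave distribution

By equivariance, take $\theta=0$ and $\Sigma=I$ from now on. For a unit vector $u$, let $f_u$ be the density of $u^TX_1$, and put

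$$\psi_u(x)=\tfrac12-1\{u^Tx\ge0\}+f_u(0)\,u^Tx,\qquad W(u)=n^{-1/2}\sum_i\psi_u(X_i),$$

$$\Gamma(\tau)=\sup_{|u|=1}\,[\,W(u)+f_u(0)\,u^T\tau\,].$$

**Lemma 3.1.** *Uniformly in $|\tau|\le\sqrt d$,*

$$depth(\bar X+\tau/\sqrt n;X)=n/2-\sqrt n\,\Gamma(\tau)+o_P(\sqrt{nd}).$$

To study $W$ we need the joint law of any two projections. Let $\kappa_p$ be the cumulant tensor of $P$ of order $p$. The seminorm

$$\|x\|_p=\sup_{|v_2|,\dots,|v_p|\le1}|\kappa_p(x,v_2,\dots,v_p)|$$

measures how far $x^TX_1$ is from being a normal variable that is independent of everything uncorrelated with it.

**Lemma 3.2.** *If $p\ge3$ and $g$ is standard normal in $\mathbf R^d$, then $E\|g\|_p\le C_p(\log d)^{(p+1)/2}$.*

This is far smaller than $E|g|\sim\sqrt d$. It follows that few bits suffice to record all that is non-normal about a direction.

**Lemma 3.3.** *There are numbers $\delta_d\to0$ and norms $N$ on $\mathbf R^d$ such that:*

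(i) *For each fixed $p\ge3$, $\|\cdot\|_p\le N$ when $d$ is large.*

(ii) *In any hyperplane through $0$, all but a fraction $\delta_d$ of the unit vectors $x$ have $N(x)\le\delta_d$.*

(iii) *The unit sphere is covered by at most $e^{C\sqrt d}$ sets, called cells. Each cell has a core $w$, with $|w|\le1$, such that every $u$ in the cell satisfies $N(u-w)\le\delta_d$ and $|w^T(u-w)|\le\delta_d$.*

Within one cell, each projection is approximately a common variable $w^TX_1$ plus independent normal noise. To express the resulting covariance, associate with a random variable $s$ the number $\lambda=Ee^{-s^2/2}$ and the function $\xi_s$ defined by

$$\xi_s(0)=0,\qquad \xi_s'(r)=\frac{E\,e^{-s^2/(1+r)}}{\sqrt{1-r^2}}-\lambda^2 . \tag{3.1}$$

For $s=0$ this gives $\xi_0(r)=\arcsin r-r$. Let $\Phi$ be the standard normal distribution function.

**Lemma 3.4.** *Let $u=w+x$ and $u'=w+x'$ be unit vectors, with $|w|\le 1$, such that $N(x)$, $N(x')$, $w^Tx$ and $w^Tx'$ tend to zero. Suppose that $|w|^2\to1-\sigma^2$ with $\sigma>0$, that $x^Tx'\to\sigma^2r$, and that $w^TX_1/\sigma\Rightarrow s$. Then*

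$$E\psi_u(X_1)\psi_{u'}(X_1)\to a_s+\frac{\xi_s(r)}{2\pi},\qquad a_s=E\Big(\tfrac12-\Phi(s)+\frac{\lambda s}{\sqrt{2\pi}}\Big)^2 .$$

*The function $\xi_s$ is a power series with nonnegative coefficients.*

## 4. Projections which do not lower the depth

Let $\xi(r)=\sum_{p\ge1}b_pr^p$ be nonlinear, with $b_p\ge0$ and $\xi(1)-\xi(r)\le C\sqrt{1-r}$. Every $\xi_s$ is of this kind. Let $G_\xi$ be the centered Gaussian process on the unit sphere of $\mathbf R^d$ with covariance $\xi(u^Tv)$.

Call $\varphi$ *admissible* if it is positive, nonincreasing and concave on $[0,1)$. Put

$$A_\xi(\varphi)=\xi'(0)\varphi(0)+\int_0^1\xi''\varphi,\qquad B(\varphi)=\int_0^1\frac1\varphi,\qquad \mathcal E(\xi)=\inf_{\varphi}\tfrac12\,[A_\xi(\varphi)+B(\varphi)],$$

the infimum being over admissible $\varphi$.

**Lemma 4.1.** *We have $d^{-1/2}E\max G_\xi\to\mathcal E(\xi)$. Moreover $\mathcal E(\xi^D)\to\mathcal E(\xi)$, where $\xi^D$ is the truncation of $\xi$ at degree $D$.*

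For polynomials this is the formula of Chen and Sen (2017) and Jagannath and Tobasco (2017). For $\xi_0$ the variational problem can be solved explicitly. Put

$$\chi(r)=\xi_0''(r)^{-1/2}=r^{-1/2}(1-r^2)^{3/4}.$$

**Lemma 4.2.** *There is $b\in(0.3,1/3)$ such that, with $r_0=\sqrt{1-b^2}$ and $y=(1+b)/b^2$,*

$$\frac{y\log y-y+1}{(y-1)^2}=\frac{\xi_0(r_0)}{r_0\,\xi_0'(r_0)} . \tag{4.1}$$

*Let $\varphi_*$ equal $\chi$ on $[r_0,1]$ and be linear on $[0,r_0]$, with $\varphi_*(0)=y\chi(r_0)$. Then $\varphi_*$ is admissible and attains $\mathcal E(\xi_0)$. The probability density $\omega=-\varphi_*'/\varphi_*(0)$ satisfies*

$$\omega\ge\frac{11}{12},\qquad J:=\int_0^1\frac{\omega(r)}{\sqrt{1-r^2}}\,dr>1.9 .$$

We define $c_*=\mathcal E(\xi_0)/\sqrt{2\pi}$. Numerically, $\mathcal E(\xi_0)\approx2.23$ and $c_*\approx0.89$.

**Lemma 4.3.** *Let $v=Es^2<\infty$.*

(a) *If $Es^4\le6v^2$, then $\mathcal E(\xi_s)\le\mathcal E(\xi_0)$.*

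(b) *In all cases, $\mathcal E(\xi_s)\ge(1-3v)\,\mathcal E(\xi_0)$.*

Symmetric log-concave variables have kurtosis at most $6$. So by (a), no cell does better than the normal directions.

**Proposition 4.4.** $\Gamma(0)\le(c_*+o_P(1))\sqrt d$.

By (b), tilting a normal direction by an amount $q$ toward any given vector costs only $O(q^2)$. To use this for all vectors at once, we need many good directions. Call unit vectors $x_1,\dots,x_k$ a *frame* if $|x_j^Tx_l|\le1/k$ for $j\ne l$.

**Lemma 4.5.** *Fix $k$ and a polynomial $\xi$ as above with $\xi'(0)=0$. Let $\mathcal G$ be a subset of the sphere whose uniform measure tends to one. Then*

$$E\sup_{\text{frames in }\mathcal G}\ \frac1k\sum_jG_\xi(x_j)=(\mathcal E(\xi)+o(1))\sqrt d .$$

**Proposition 4.6.** *There are absolute constants $q_0,C_1>0$ such that, for each fixed $q\in(0,q_0]$, with probability tending to one,*

$$\Gamma(\tau)\ge(c_*-C_1q^2)\sqrt d+q|\tau|/5\qquad\text{for all }\tau\in\mathbf R^d .$$

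## 5. Discussion

### 5.1. The role of log-concavity

Log-concavity enters in three ways. It gives regularity of the one-dimensional densities, a Poincaré inequality with a small constant, and the kurtosis bound.

The last of these matters for our argument. The proof of Lemma 4.3(a) would need no condition on $s$ if $J$ were at least $2$, but numerically $J\approx1.93$. The comparison then breaks down when $s$ is zero with probability near one and very large otherwise. This suggests that a single coordinate which flags a few percent of the data could change the first-order behavior of $T_*$. We do not prove that.

### 5.2. Other medians

At the spherical normal distribution, the efficiency of the spatial median also tends to one with the dimension (Brown, 1983). That estimator is a smooth M-estimate and is not affine equivariant. For $T_*$, linearity appears only in the limit of high dimension, through Lemma 4.5.

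### 5.3. Computation

By Theorem 2.1(a), on uncontaminated data the mean comes within $o_P(\sqrt{nd})$ of the maximum depth. This gives no algorithm for contaminated data, since the mean in Proposition 2.3 is that of the unknown good sample.

### 5.4. What is not covered

The proofs give no rate for the remainder in (1.1). They do not treat asymmetric distributions or bounded $n/d$.

## 6. Proofs

### 6.1. Notation and background

The letter $C$ denotes a constant whose value may change. It is absolute, except where it depends on a fixed $\xi$. We write $o_\varepsilon$ for a quantity whose upper limit in absolute value, as $d\to\infty$, tends to zero with $\varepsilon$.

*Marginals.* For every unit vector $u$,

$$12^{-1/2}\le f_u(0)\le2^{-1/2},\qquad 0\le f_u(0)-f_u(t)\le C|t|,$$

$$P(|u^TX_1|>t)\le2e^{-t/C},\qquad E(u^TX_1)^4\le6. \tag{6.1}$$

These are standard properties of symmetric log-concave densities of unit variance; see Hensley (1980) and Karlin, Proschan and Barlow (1961). The second follows from concavity of $\log f_u$, since the first and Chebyshev's inequality give $f_u(1/2)\ge1/C$.

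If $|u-v|\le\varepsilon$, then $P(|(u-v)^TX_1|>\sqrt\varepsilon)\le\varepsilon$. Using (6.1), and comparing the probabilities that the two projections give to $[-\varepsilon^{1/4},\varepsilon^{1/4}]$, we get

$$P(u^TX_1\text{ and }v^TX_1\text{ differ in sign})\le C\sqrt\varepsilon,\qquad|f_u(0)-f_v(0)|\le C\varepsilon^{1/4}. \tag{6.2}$$

*Maximal inequalities.* Let $P_n$ be the empirical distribution. For a class of sets of VC dimension $O(d)$, each of probability at most $p\le1/2$,

$$E\sup n|P_n-P|\le C\sqrt{ndp\log(1/p)}+Cd\log(1/p) \tag{6.3}$$

(Giné and Koltchinskii, 2006). The increments of $G_\xi$ have variance at most $C|u-v|$, so Dudley's entropy bound gives

$$E\max|G_\xi|\le C\sqrt d,\qquad E\sup_{|u-v|\le\varepsilon}|G_\xi(u)-G_\xi(v)|=o_\varepsilon\sqrt d . \tag{6.4}$$

*Discretization.* Let $\pi u$ be the point nearest to $u$ in an $\varepsilon$-net of the sphere of size at most $(3/\varepsilon)^d$. Put

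$$\psi^\varepsilon_u(x)=\psi_{\pi u}(x)\,1\{|(\pi u)^Tx|\le1/\varepsilon\}.$$

These functions are bounded by $2/\varepsilon$ and have mean zero by symmetry. By (6.1) and (6.2), they are within $C\varepsilon^{1/4}$ of $\psi_u$ in $L^2(P)$. Define $W^\varepsilon$ from them as $W$ was defined from $\psi_u$.

For a $k$-tuple $U=(u_1,\dots,u_k)$ of unit vectors, write $W(U)=k^{-1}\sum_j W(u_j)$, and likewise $W^\varepsilon(U)$. Below, $k$ is fixed and $\mathcal U$ is any nonempty set of such tuples.

**Lemma 6.1.** (a) *Both $E\sup_{|u-v|\le\varepsilon}|W(u)-W(v)|$ and $E\sup_u|W(u)-W^\varepsilon(u)|$ are $o_\varepsilon\sqrt d$.*

(b) *Fix $\varepsilon,t,V>0$. Suppose $\operatorname{Var}W^\varepsilon(U)\le V$ on $\mathcal U$, and let $Z=\sup_{\mathcal U}W^\varepsilon$. Then, uniformly in $\mathcal U$,*

$$P(|Z-EZ|>t\sqrt d)\le2\exp\{-t^2d/(2V+o(1))\}.$$

*Proof.* For the first quantity in (a), apply (6.2) and (6.3) to the indicator part of $\psi_u$, recalling that $d=o(\sqrt{nd})$. The linear part contributes at most $C\varepsilon^{1/4}E|\sqrt n\bar X|\le C\varepsilon^{1/4}\sqrt d$.

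For the second quantity it remains to bound the effect of truncation on the net. The discarded part of $\psi_{\pi u}$ has mean zero, and its $p$th absolute moment is at most $p!\,C^pe^{-1/(C\varepsilon)}$. By Bernstein's inequality, its contribution is at most

$$C\sqrt{e^{-1/(C\varepsilon)}\,d\log(3/\varepsilon)}+Cd\log(3/\varepsilon)/\sqrt n=o_\varepsilon\sqrt d .$$

For (b), Klein and Rio (2005) showed the following. Let $Z'$ be a supremum of sums of independent centered variables bounded by $M$, each sum having variance at most $V'$. Then each tail of $Z'-EZ'$ at $z$ is at most

$$\exp\{-z^2/(2V'+4M\,EZ'+3Mz)\}.$$

Take $Z'=\sqrt nZ$, $V'=nV$ and $z=t\sqrt{nd}$. The class is finite and bounded, of size $e^{O(d)}$, so $EZ'=O(\sqrt{nd})=o(n)$. Also $z=o(n)$. ∎

**Lemma 6.2.** *Let $G$ be a centered Gaussian process on $\mathcal U$ whose covariance differs from that of $W$ by $o(1)$, uniformly. Suppose that*

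$$E\sup\{G(U)-G(U'):\max_j|u_j-u_j'|\le2\varepsilon\}=o_\varepsilon\sqrt d .$$

*Then $E\sup_{\mathcal U}W=E\sup_{\mathcal U}G+o(\sqrt d)$.*

*Proof.* Keep one tuple of $\mathcal U$ for each value of $(\pi u_1,\dots,\pi u_k)$. By Lemma 6.1(a) and the hypothesis, it suffices to compare $W^\varepsilon$ and $G$ on these tuples. There are at most $(3/\varepsilon)^{kd}$ of them, and on them the covariances differ by at most $\eta=C\varepsilon^{1/4}$ for large $d$.

We interpolate as in Chernozhukov, Chetverikov and Kato (2013). Let $F(z)=\beta^{-1}\log\sum_Ue^{\beta z_U}$, which is within $kd\log(3/\varepsilon)/\beta$ of $\max_U z_U$. The absolute values of its second derivatives sum to at most $2\beta$, and those of its third derivatives to at most $6\beta^2$.

Take $G$ independent of the data, put $Z_t=\sqrt t\,W^\varepsilon+\sqrt{1-t}\,G$, and differentiate $EF(Z_t)$. Gaussian integration by parts turns the term containing $G$ into

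$$-\tfrac12\sum_{U,U'}\operatorname{Cov}(G(U),G(U'))\,E\,\partial_U\partial_{U'}F(Z_t).$$

In the other term, expand $\nabla F$ about the value of $Z_t$ with the $i$th observation removed, and sum over $i$. This gives the same expression with the opposite sign and with the covariance of $W^\varepsilon$, up to an error $C\beta^2\varepsilon^{-3}/\sqrt n$. Hence

$$|EF(W^\varepsilon)-EF(G)|\le\beta\eta+C\beta^2\varepsilon^{-3}/\sqrt n .$$

Choose $\beta=\sqrt{d/\eta}$. The total error is at most

$$\sqrt d\,\big[\,C k\sqrt\eta\,\log(3/\varepsilon)+C\eta^{-1}\varepsilon^{-3}\sqrt{d/n}\,\big]=o_\varepsilon\sqrt d .\qquad∎$$

### 6.2. Proofs for Section 2

**Proof of Theorem 2.1.** Propositions 4.4 and 4.6, with $q$ arbitrarily small, give

$$\Gamma(0)=(c_*+o_P(1))\sqrt d,\qquad\inf_\tau\Gamma(\tau)\ge(c_*-o_P(1))\sqrt d .$$

Lemma 3.1 then gives the formula for $depth(\bar X;X)$. It also gives the same formula for the largest depth within distance $\sqrt{d/n}$ of $\bar X$.

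Now take $q=ch$, where $c=\min(q_0,1/(10C_1))$. For $|\tau|=h\sqrt d$, Proposition 4.6 gives $\Gamma(\tau)\ge(c_*+ch^2/10)\sqrt d$. By Lemma 3.1, the bound in (b) holds on the sphere $|x-\bar X|=h\sqrt{d/n}$, with $c_0=c/20$.

The depth of $\bar X$ exceeds this bound with probability tending to one. Depth contours are convex, so the bound holds outside the sphere too. This proves (b), and the case $h=1$ completes (a). ∎

**Proof of Proposition 2.2.** Theorem 2.1 gives $|T_*-\bar X|=o_P(\sqrt{d/n})$. To obtain convergence of second moments, we bound fourth moments.

Let $\mu_H$ be the supremum of $|P_n-P|$ over halfspaces. By (6.3) and the bounded differences inequality, $E\mu_H^4\le C(d/n)^2$. For any fixed $t>0$, the probability that $\mu_H>t$ is exponentially small in $n$.

The depth of $T_*$ is at least that of $0$, which is at least $n(1/2-\mu_H)$. So the halfspace with boundary through $T_*$, facing directly away from $0$, has probability at least $1/2-2\mu_H$. By (6.1), $|T_*|\le C\mu_H$ whenever $\mu_H\le1/C$. In the remaining case use $|T_*|\le\max_i|X_i|$, whose eighth moment is at most $Cnd^4$.

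Thus $E|T_*|^4\le C(d/n)^2$, and the same bound holds for $\bar X$. Since $E|\bar X|^2=d/n$, the first two assertions follow.

Under the additional invariance, we may choose isotropic coordinates in which it holds. Then $E(T_*-\bar X)(T_*-\bar X)^T$ is a multiple of the identity, and the multiple is $o(1/n)$. The last assertion now follows from Lyapunov's theorem for $a^T\bar X$. ∎

**Proof of Proposition 2.3.** The change from $X$ to $Y$ alters each depth by at most $m$. Hence $depth(T_*(Y);X)\ge k^*(X)-2m$. Apply Theorem 2.1 with $h$ arbitrarily small. ∎

**Proof of Proposition 2.4.** The variables $u^TY_i$ and $u^TX_i$ have the same sign. By (6.1) and dominated convergence, as $t\downarrow0$,

$$P(0\le u^TY_1<t)=t\,(\kappa f_u(0)+o(1))$$

uniformly in $u$ and $d$. The argument for (6.5) below therefore gives

$$depth(x;Y)=depth(\kappa x;X)+o_P(\sqrt{nd}),$$

uniformly on any ball of radius $O(\sqrt{d/n})$ about $0$. By Theorem 2.1, with probability tending to one, the point $\bar X/\kappa$ is deeper in $Y$ than every $x$ with $|\kappa x-\bar X|=h\sqrt{d/n}$. By convexity of the contours, $T_*(Y)$ lies inside this sphere. ∎

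### 6.3. Proofs for Section 3

**Proof of Lemma 3.1.** Let $|x|\le H\sqrt{d/n}$, with $H$ fixed. The slab between the hyperplanes with normal $u$ through $0$ and through $x$ has probability $f_u(0)|u^Tx|+O(d/n)$, which tends to zero. Apply (6.3) with $p$ fixed but arbitrarily small. Uniformly in $u$ and $x$,

$$\#\{i:u^TX_i\ge u^Tx\}=\#\{i:u^TX_i\ge0\}-nf_u(0)\,u^Tx+o_P(\sqrt{nd}). \tag{6.5}$$

By the definition of $W$,

$$\#\{i:u^TX_i\ge0\}=n/2-\sqrt n\,W(u)+nf_u(0)\,u^T\bar X .$$

Put $x=\bar X+\tau/\sqrt n$, note that $|\bar X|=O_P(\sqrt{d/n})$, and minimize over $u$. ∎

**Proof of Lemma 3.2.** Klartag (2023) proved that an isotropic log-concave distribution satisfies

$$\operatorname{Var}F(X_1)\le\Lambda\,E|\nabla F(X_1)|^2,\qquad\Lambda=C\log d .$$

We first iterate this inequality on polynomials, as Kothari and Steinhardt (2017) do. Let $K$ be the cumulant generating function of $P$. Define symmetric tensors $Q_p(x)$ by

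$$e^{t^Tx-K(t)}=\sum_{p\ge0}\langle Q_p(x),t^{\otimes p}\rangle/p! .$$

For $p\ge1$ and a symmetric tensor $T$, the polynomial $\langle T,Q_p\rangle$ has mean zero. Its $j$th partial derivative is $p\langle T(e_j,\cdot),Q_{p-1}\rangle$. Induction gives

$$E\langle T,Q_p(X_1)\rangle^2\le\Lambda^p\,p!^2\,|T|^2,$$

where $|T|$ is the Hilbert–Schmidt norm. Consequently $E[Q_a\otimes Q_b]$, regarded as a $d^a\times d^b$ matrix, has operator norm at most $a!\,b!\,\Lambda^{(a+b)/2}$.

The generating function of these matrices is $\exp\{K(t+t')-K(t)-K(t')\}$. So $E[Q_a\otimes Q_b]$ is a sum over those partitions of the $a+b$ indices in which every block contains both a row index and a column index. Each partition contributes the tensor product of the cumulants of its blocks.

The partition with one block contributes $\kappa_{a+b}$. The operator norm of each other term is a product of operator norms of cumulants of lower order. Induction on $a+b$ therefore gives

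$$\|\kappa_{a+b}\|_{d^a\times d^b}\le C_{a+b}\,\Lambda^{(a+b)/2}\qquad(a,b\ge1). \tag{6.6}$$

Now regard $\kappa_p(e_j,\cdot)$ as a $d\times d^{p-2}$ matrix $M_j$. Then $\|x\|_p\le\|\sum_jx_jM_j\|$. The norms of $\sum_j M_jM_j^T$ and $\sum_j M_j^TM_j$ are the squares of the norms in (6.6) for $(a,b)=(1,p-1)$ and $(2,p-2)$.

The bound for Gaussian matrix series (Tropp, 2015, Theorem 4.1.1) says that $E\|\sum_j g_jM_j\|$ is at most $\sqrt{2\log(d+d^{p-2})}$ times the larger of these two norms from (6.6). This proves the lemma. ∎

**Proof of Lemma 3.3.** Put

$$N(x)=|x|/d+\sum_{3\le p\le p_d}\|x\|_p,$$

where $p_d\to\infty$ so slowly that $EN(g)\le d^{1/8}$ for large $d$. Lemma 3.2 permits this, and (i) holds.

By Jensen's inequality, the same bound holds for the projection of $g$ on a hyperplane. A uniform unit vector in that hyperplane thus has $EN(x)\le2d^{-3/8}$, and Markov's inequality gives (ii).

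The dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) covers the Euclidean unit ball by $\exp\{C(EN(g)/\eta)^2\}$ balls of $N$-radius $\eta$. With $\eta=d^{-1/8}$ this number is at most $e^{C\sqrt d}$. The cells are the nonempty intersections of these balls with the unit sphere.

Fix a cell, and let $z$ be the center of its ball. Put $L=\lceil\log\log d\rceil$. For $0\le l\le L$, let $w_l$ be the point of least Euclidean norm in $\{t:N(t-z)\le3^l\eta\}$. The numbers $|w_l|^2$ are nonincreasing and lie in $[0,1]$. So $|w_l|^2-|w_{l+1}|^2\le1/L$ for some $l<L$. Take $w=w_l$.

If $u$ is in the cell and $x=u-w$, then $N(x)\le2\cdot3^l\eta$, which tends to zero. For $|t|\le1$ we have $N(w+tx-z)\le3^{l+1}\eta$, and therefore

$$|w+tx|^2\ge|w|^2-1/L .$$

Taking $t=\pm L^{-1/2}$ and using $|x|\le2$ gives $|w^Tx|\le3L^{-1/2}$. This proves (iii). ∎

**Proof of Lemma 3.4.** Consider the vector $(w^TX_1,x^TX_1,x'^TX_1)$. By Lemma 3.3(i), each joint cumulant of order at least three that involves $x$ or $x'$ tends to zero. The exponential tails in (6.1) justify the method of moments. So the vector converges in law to $\sigma(s,\zeta,\zeta')$, where $\zeta,\zeta'$ are standard normal with correlation $r$, independent of $s$.

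By the second bound in (6.1), $f_u(0)$ and $f_{u'}(0)$ converge to the density of $\sigma(s+\zeta)$ at zero. This is $\lambda/(\sigma\sqrt{2\pi})$. By uniform integrability, the covariance converges to $E\,h(s,\zeta)h(s,\zeta')$, where

$$h(s,\zeta)=\tfrac12-1\{\zeta\ge-s\}+\lambda(s+\zeta)/\sqrt{2\pi}.$$

Expanding $h(s,\cdot)$ in Hermite polynomials shows that this limit is a power series in $r$ with nonnegative coefficients and constant term $a_s$.

It remains to compute its derivative in $r$. The derivative of $P(\zeta\ge-s,\ \zeta'\ge-s\mid s)$ is the bivariate normal density at $(-s,-s)$, namely $e^{-s^2/(1+r)}/(2\pi\sqrt{1-r^2})$. The two cross terms each contribute $-\lambda^2/2\pi$. The product of the linear terms contributes $\lambda^2/2\pi$. This gives (3.1). ∎

### 6.4. Proofs for Section 4

**Proof of Lemma 4.1.** For polynomials we use the cited formula. The linear term $\sqrt{\xi'(0)}\,g^Tu$ plays the part of the external field there, by rotational invariance and because $|g|/\sqrt d\to1$.

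The process $G_{\xi-\xi^D}$ has increments of variance at most $C|u-v|$, and its variance tends to zero with $D$. By Dudley's bound, $d^{-1/2}E\max|G_{\xi-\xi^D}|\to0$ as $D\to\infty$, uniformly in $d$. So it suffices to prove that $\mathcal E(\xi^D)\to\mathcal E(\xi)$.

Clearly $\mathcal E(\xi^D)\le\mathcal E(\xi)$. For the converse, take near-minimizers $\varphi_D$. They satisfy

$$\varphi_D(0)(1-r)\le\varphi_D(r)\le\varphi_D(0),$$

so $\varphi_D(0)$ stays bounded away from zero and infinity. A subsequence converges pointwise on $[0,1)$ to an admissible function. Fatou's lemma completes the proof. ∎

We record an identity for later use. Since $\xi_s'(r)\to\infty$ as $r\to1$, finiteness of $A_{\xi_s}(\varphi)$ forces $\varphi(1-)=0$. For such $\varphi$, Tonelli's theorem gives

$$A_{\xi_s}(\varphi)=\int_0^1\xi_s'(r)\,(-\varphi'(r))\,dr . \tag{6.7}$$

**Proof of Lemma 4.2.** To four decimals, the two sides of (4.1) are $0.1390$ and $0.1402$ at $b=0.3$. They are $0.1555$ and $0.1528$ at $b=1/3$. So a root exists.

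Let $\ell$ be the linear function in the definition of $\varphi_*$, and put $\Delta=\xi_0''-\ell^{-2}$ on $(0,r_0)$. Note that $y=r_0\xi_0''(r_0)/\xi_0'(r_0)$. Direct integration gives

$$\int_0^{r_0}\frac{dr}{\ell^2}=\xi_0'(r_0),\qquad\int_0^{r_0}\frac{r_0-r}{\ell^2}\,dr=r_0\,\xi_0'(r_0)\,\frac{y\log y-y+1}{(y-1)^2}=\xi_0(r_0).$$

Thus $\Delta$ is orthogonal to all linear functions on $(0,r_0)$, and must change sign there at least twice.

The sign of $\Delta$ is that of $\ell-\chi$. A calculation gives

$$\frac{\chi''}{\chi}=\frac{3(1-2r^2)}{4r^2(1-r^2)^2}.$$

By Rolle's theorem, $\ell-\chi$ has at most three zeros in $(0,1)$, counted with multiplicity. One of them is $r_0$, and $\ell-\chi$ is negative near $0$. So $\Delta$ has signs $-,+,-$ in that order, and $\ell'>\chi'(r_0)$. Also $\chi$ is concave on $[r_0,1]$. Hence $\varphi_*$ is admissible.

Let $\varphi$ be admissible. On $[r_0,1)$, $\varphi_*$ minimizes $\xi_0''\varphi+1/\varphi$ pointwise. On $(0,r_0)$, use convexity of $t\mapsto1/t$. Together these give

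$$(A_{\xi_0}+B)(\varphi)-(A_{\xi_0}+B)(\varphi_*)\ge\int_0^{r_0}\Delta\,(\varphi-\ell).$$

By orthogonality, we may replace $\ell$ here by the chord of $\varphi$ through the two points where $\Delta$ changes sign. By concavity the integrand is then nonnegative. So $\varphi_*$ is optimal.

Since $\int_0^{r_0}\Delta\ell=0$, we have $A_{\xi_0}(\varphi_*)=B(\varphi_*)$. Therefore

$$A_{\xi_0}(\varphi_*)=\mathcal E(\xi_0)\ge\int_0^1\sqrt{\xi_0''}=\pi/\sqrt2>2.22 .$$

Also

$$\varphi_*(0)=\frac{1+b}{\sqrt{b\,r_0}}\le\frac{1.3}{\sqrt{0.3\times0.942}}<2.45 .$$

By (6.7), $J-1=A_{\xi_0}(\varphi_*)/\varphi_*(0)>0.9$. Finally, $\omega$ is nondecreasing and $\omega(0)=(1-1/y)/r_0\ge11/12$, because $y\ge12$. ∎

**Proof of Lemma 4.3.** (a) We may assume $v>0$. It suffices to show that $A_{\xi_s}(\varphi_*)\le A_{\xi_0}(\varphi_*)$. By (3.1) and (6.7),

$$\frac{A_{\xi_0}(\varphi_*)-A_{\xi_s}(\varphi_*)}{\varphi_*(0)}=(1-\lambda)(J-1-\lambda)+I, \tag{6.8}$$

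where

$$I=\int_0^1E\big[e^{-s^2/2}-e^{-s^2/(1+r)}\big]\frac{\omega(r)}{\sqrt{1-r^2}}\,dr\ \ge0 .$$

If $\lambda\le0.9$, both terms in (6.8) are nonnegative. Suppose $\lambda>0.9$. For $0\le r\le1$,

$$e^{-s^2/2}-e^{-s^2/(1+r)}\ge s^2e^{-s^2}\frac{1-r}{2(1+r)},\qquad\int_0^1\frac{1-r}{1+r}\,\frac{dr}{\sqrt{1-r^2}}=2-\frac\pi2 .$$

With $\omega\ge11/12$, these give $I\ge0.19\,E[s^2e^{-s^2}]$.

Put $z=e^{-3v}$. Weight the law of $s$ by $s^2/v$. Under the weighted law, $s^2$ has mean at most $6v$. Apply Jensen's inequality to the decreasing convex functions $e^{-t}$ and $(1-e^{-t/2})/t$ to get

$$E[s^2e^{-s^2}]\ge vz^2,\qquad1-\lambda\ge(1-z)/6 .$$

The second inequality says that $\lambda-0.9\le z/6-1/15$. Also $1-\lambda\le v/2$. Hence (6.8) is at least

$$0.19\,vz^2-(1-\lambda)(\lambda-0.9)\ \ge\ \frac v2\Big(0.38z^2-\frac z6+\frac1{15}\Big).$$

The quadratic has negative discriminant, so this is positive.

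(b) We may assume $v<1/3$. Let $\varphi$ be admissible with $\varphi(1-)=0$, and define $J_\varphi$ from $\varphi$ as $J$ was defined from $\varphi_*$. The density $-\varphi'/\varphi(0)$ is nondecreasing, so Chebyshev's integral inequality gives $J_\varphi\ge\pi/2$. In particular $J_\varphi\le3(J_\varphi-1)$.

For $r\ge0$, (3.1) gives $\xi_s'(r)\ge(1-v)(1-r^2)^{-1/2}-1$. By (6.7),

$$A_{\xi_s}(\varphi)\ge\varphi(0)\,(J_\varphi-1-vJ_\varphi)\ge(1-3v)\,A_{\xi_0}(\varphi).$$

Add $B(\varphi)$ and take the infimum. ∎

**Proof of Proposition 4.4.** For each $d$, choose the cell $\mathcal C$ with the largest value of $E\sup_{\mathcal C}W$, and let $w$ be its core. We claim that this value is at most $(c_*+o(1))\sqrt d$. Passing to a subsequence, we may assume that $|w|^2\to1-\sigma^2$ and that $w^TX_1$ converges in law. By Lemma 3.3(iii), $|u-w|\to\sigma$ uniformly on $\mathcal C$.

If $\sigma=0$, the diameter of the cell tends to zero, and Lemma 6.1(a) gives the claim.

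If $\sigma>0$, let $s$ be the limit in law of $w^TX_1/\sigma$. With $g_0$ an independent standard normal variable, put

$$G(u)=\sqrt{a_s}\,g_0+(2\pi)^{-1/2}\,G_{\xi_s}\Big(\frac{u-w}{|u-w|}\Big). \tag{6.9}$$

Lemma 3.4 applies along a subsequence of any sequence of pairs from the cell. So the covariances of $G$ and $W$ differ by $o(1)$ uniformly on $\mathcal C$. By (6.4), Lemma 6.2 applies with $k=1$. Together with Lemma 4.1, it gives

$$E\sup_{\mathcal C}W\le\big((2\pi)^{-1/2}\mathcal E(\xi_s)+o(1)\big)\sqrt d .$$

The variable $s$ inherits the kurtosis bound in (6.1), so Lemma 4.3(a) proves the claim.

By Lemma 6.1(a), every cell now has $E\sup W^\varepsilon\le(c_*+o_\varepsilon)\sqrt d$. There are at most $e^{C\sqrt d}$ cells, so Lemma 6.1(b) and a union bound give

$$\sup_uW^\varepsilon(u)\le(c_*+o_\varepsilon+o_P(1))\sqrt d .$$

Apply Lemma 6.1(a) once more and let $\varepsilon\to0$. ∎

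**Proof of Lemma 4.5.** The upper bound follows from Lemma 4.1. For the lower bound we adapt the perturbation argument of Chatterjee (2009).

Write $G=G_\xi$ in the form $G(u)=\langle g,\Psi(u)\rangle$. Here $g$ is a finite-dimensional standard normal vector and $\langle\Psi(u),\Psi(v)\rangle=\xi(u^Tv)$. Fix $\beta>0$. Let $\nu_g$ be the probability measure on the sphere with density proportional to $\exp\{\beta\sqrt d\,G(u)\}$, and put

$$M(g)=\int u\otimes u\,d\nu_g(u).$$

By rotational invariance, a draw from $\nu_g$ is uniformly distributed once $g$ is averaged out.

We first show that $|E\nabla^pM|^2=O(1/d)$ for each fixed $p\ge0$. The tensor $\nabla^pM$ is $(\beta\sqrt d)^p$ times a linear combination, with coefficients depending only on $p$, of the conditional means given $g$ of tensors

$$u_0\otimes u_0\otimes\Psi(u_{i_1})\otimes\cdots\otimes\Psi(u_{i_p}).$$

Here $u_0,u_1,\dots$ are independent draws from $\nu_g$, and indices may repeat. Let $(v_i)$ come from an independent copy of the whole construction. The squared norm of the expectation of one such tensor is

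$$E\Big[(u_0^Tv_0)^2\prod_{j=1}^p\xi(u_{i_j}^Tv_{i_j})\Big].$$

Each inner product is distributed as one coordinate of a uniform unit vector. Also $|\xi(r)|\le\xi(1)r^2$, because $\xi'(0)=0$. By Hölder's inequality the expectation is $O(d^{-p-1})$, as required.

If $g',g''$ are copies of $g$ with correlation $\rho\in(0,1)$, the Hermite expansion gives

$$E\langle M(g'),M(g'')\rangle=\sum_{p\ge0}\rho^p\,|E\nabla^pM|^2/p! .$$

At $\rho=1$ the sum is $E|M|^2\le1$. So for fixed $\rho<1$ it tends to zero.

Now put $g_j=\sqrt\rho\,g+\sqrt{1-\rho}\,\tilde g_j$ for $j\le k$, where the $\tilde g_j$ are independent copies of $g$. Let $G_j$ be the corresponding process, and draw $x_j$ from $\nu_{g_j}$, conditionally independently. We have just shown that $E(x_j^Tx_l)^2\to0$ for $j\ne l$. Hence $(x_j)$ is a frame in $\mathcal G$ with probability tending to one.

Nonnegativity of relative entropy gives

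$$\int G\,d\nu_g\ge(\beta\sqrt d)^{-1}\log\int e^{\beta\sqrt d\,G(u)}\,du,$$

where $du$ is uniform probability measure. Restrict the last integral to the cap of radius $\varepsilon$ about a maximizer, which has measure at least $(\varepsilon/3)^d$. With (6.4), this yields

$$EG_j(x_j)\ge\big(\mathcal E(\xi)-o_\varepsilon-\beta^{-1}\log(3/\varepsilon)\big)\sqrt d .$$

Also $E\max|G-G_j|\le C\sqrt{(1-\rho)d}$. The event that $(x_j)$ is not a frame in $\mathcal G$ contributes $o(\sqrt d)$, because $\max|G|$ has $L^2$ norm $O(\sqrt d)$. Let $d\to\infty$, then $\rho\to1$, then $\beta\to\infty$, and finally $\varepsilon\to0$. ∎

**Proof of Proposition 4.6.** Let $q\le1/5$, $\sigma=\sqrt{1-q^2}$ and $k=\lceil q^{-6}\rceil$. For a unit vector $e$, let $\mathcal U_e$ consist of the tuples

$$u_j=qe+\sigma x_j,\qquad j=1,\dots,k,$$

where $(x_j)$ is a frame orthogonal to $e$ with every $N(x_j)\le\delta_d$. We claim that for large $d$, uniformly in $e$,

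$$E\sup_{\mathcal U_e}W\ge(c_*-Cq^2)\sqrt d,\qquad\sup_{U\in\mathcal U_e}\operatorname{Var}W(U)\le Cq^6 . \tag{6.10}$$

It suffices to consider a sequence of vectors $e$ along which $qe^TX_1/\sigma$ converges in law, to $s$ say. Then $v=Es^2\le2q^2$, and (6.1) gives

$$a_s\le E(|s|^3+v|s|)^2\le Cq^6,\qquad\xi_s'(0)=\operatorname{Var}(e^{-s^2/2})\le Es^4/4\le Cq^4 .$$

Define $G$ by (6.9) with $w=qe$, taking $G_{\xi_s}$ on the unit sphere of $e^\perp$. Extend $G$ to tuples by averaging. By Lemma 3.4, its covariance on $\mathcal U_e$ is uniformly within $o(1)$ of that of $W$. Since $|\xi_s(r)|\le C|r|$,

$$\operatorname{Var}G(U)\le a_s+C/k\le Cq^6 .$$

This proves the second part of (6.10).

For the first part, Lemma 6.2 lets us replace $W$ by $G$. Dropping independent centered components of $G$ can only decrease its expected supremum. Keep just the components of degrees $2$ through $D$. By Lemma 3.3(ii), Lemma 4.5 applies to them in dimension $d-1$.

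Removing the linear component lowers the expected maximum over the sphere by at most $\sqrt{\xi_s'(0)\,d}$. Therefore

$$\liminf\ d^{-1/2}E\sup_{\mathcal U_e}W\ge(2\pi)^{-1/2}\Big(\mathcal E(\xi_s^D)-\sqrt{\xi_s'(0)}\Big).$$

Let $D\to\infty$ and use Lemma 4.3(b). This proves (6.10).

For small $\varepsilon$, (6.10) holds for $W^\varepsilon$ as well, with a larger absolute constant. Lemma 6.1(b) with $t=q^2$ shows that

$$\sup_{\mathcal U_e}W^\varepsilon\ge(c_*-Cq^2)\sqrt d$$

except with probability $2\exp\{-d/(Cq^2)\}$. Choose $q_0$ so small that this is at most $2\cdot6^{-d}$ for $q\le q_0$.

The inequality then holds simultaneously for all $e$ in a $1/2$-net of the sphere of size at most $5^d$, with probability tending to one. By Lemma 6.1(a), and since $\varepsilon$ is arbitrary, the same statement holds for $W$, with a constant $C_1$.

On that event, take any $\tau$. Choose $e$ in the net with $e^T\tau\ge\frac78|\tau|$. The Gram matrix of a frame has norm at most $2$, so $k^{-1}\sum_j|x_j^T\tau|\le\sqrt{2/k}\,|\tau|$. By (6.1), every tuple in $\mathcal U_e$ satisfies

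$$\frac1k\sum_jf_{u_j}(0)\,u_j^T\tau\ \ge\ \Big(\frac{7q}{8\sqrt{12}}-q^3\Big)|\tau|\ \ge\ \frac{q|\tau|}5 .$$

Finally, $\Gamma(\tau)$ is at least the average of $W(u_j)+f_{u_j}(0)u_j^T\tau$ over any tuple. Taking the supremum over $\mathcal U_e$ completes the proof. ∎
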